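\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Identifying the Distribution of Individual Effects from One Continuous Treatment: Factor Models with Unknown Loadings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks what a continuous treatment reveals about individual causal effects when each unit is observed at a single dose. Under unconfoundedness and overlap, the data give one marginal distribution per dose. We show that in two classes of factor models these marginals determine the joint law of all potential outcomes. The loadings, the factor distributions and the number of factors are unknown, and no auxiliary measurement is used. The first class has countably many conditionally independent factors with real-analytic loadings. It is point identified whenever the outcome is bounded. For sub-Gaussian outcomes we find the identified set: only the correlation function of a Gaussian remainder is left free. The second class has finitely many dependent factors with an exponential moment. A generic member is identified against all models with no more factors. Given first-stage estimates, which may use high-dimensional controls, we estimate the joint law consistently on compact subsets of the first class. For generic smooth members of the second class with at least two factors, we estimate covariances between potential outcomes at the first-stage rate on an open dense set of doses.

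\bigskip
\noindent\textbf{Keywords:} Continuous treatment, Distribution of treatment effects, Factor model, Identification, Marginal effect, Non-separable model, Random coefficients

\bigskip
\noindent\textbf{JEL codes:} C14, C21, C38
\end{abstract}

\section{Introduction}

The purpose of a non-separable model is to let people who look alike respond differently to the same treatment. Yet with multi-dimensional unobservables, the known identification results for such models concern averages of these responses. \citet{SUZ19} show how to estimate the distribution of the potential outcome at each level of a continuous treatment when the controls are high-dimensional. Extending \citet{HM07} and \citet{S15}, they also show that the slope of its quantile is a weighted average of marginal effects. This leaves open how dispersed the effects are and what share of people gain. Those quantities depend on the joint law of the potential outcomes, of which each unit reveals only one.

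This paper shows that the continuum of marginals can determine the joint law. We consider response curves
\begin{equation}\label{eq:intro}
Y(t)=\mu(t)+\sum_j\phi_j(t)A_j,
\end{equation}
in which everything on the right side is unknown, including the number of terms.

Our first result allows infinitely many factors $A_j$ that are independent given the controls, with real-analytic loadings $\phi_j$. If the outcome is bounded, the law of the whole curve $Y(\cdot)$ is point identified within this class. No rank, completeness or genericity condition is needed. If the outcome is sub-Gaussian, the curve splits into an identified part and an independent Gaussian part, of which only the variance is identified. A companion result covers finitely many non-Gaussian factors with heavier tails.

Our second result drops independence. Suppose there are $k$ factors with an exponential moment, and the loadings are continuous and common to all values of the controls. For generic loadings and factor moments, no other model with at most $k$ factors has the same marginals. The covariance between any two potential outcomes is then determined by just $k+1$ moment curves. With two factors, for instance, the variance, skewness and kurtosis of $Y(t)$ as functions of $t$ suffice.

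Both results lead to estimators in which the controls enter only through a first stage such as that of \citet{SUZ19}. On compact classes of bounded independent-factor models, the law of the response curve is estimated consistently whenever the conditional marginals are. In generic smooth models with $k\ge2$ dependent factors, and away from an exceptional set of doses, covariances are estimated at the rate of the moment curves. The estimated variance of the marginal effect inherits asymptotic normality from their estimated slopes.

The paper is related to two strands of the literature. The first studies the joint distribution of potential outcomes. With little structure one obtains bounds; see \citet{HSC97}, \citet{K14}, \citet{NW22} and \citet{CW26}. A scalar unobservable that enters monotonically gives point identification \citep{M03}, but it forbids response curves to cross. \citet{CHH03} allow crossing through independent factors, which they identify from several measurements on each person. The classical theory of independent factors likewise starts from jointly observed variables \citep{KLR73,BR09}. We use one scalar outcome per person.

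The second strand studies random coefficients \citep{BH92,HKM10,M18,GG21}. There the regressors, which play the role of our loadings, are known. Given the loadings, the relevant uniqueness theorem is the sharp Cram\'er--Wold theorem of \citet{CFR07}, and we use its argument in the last step of our second result. \citet{LP17} allow an unknown function, but attach each random coefficient to its own regressor. The main task here is to recover arbitrarily many unknown loadings from a single regressor.

Two earlier contributions are especially close. \citet{FG16} identify finite mixtures of unknown real-analytic response functions by finding a point at which no two types tie. We borrow this device, but apply it to the complex zeros of the moment generating function. This accommodates continuously distributed and infinite-dimensional heterogeneity. The use of Hadamard's factorization to separate independent summands goes back to Cram\'er and \citet{M39}; see \citet{GLL22} for a recent application to multivariate deconvolution.

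The other is the work of \citet{BB00} and \citet{LY07}, who show by means of moments that a generic planar object is determined by projections taken at unknown angles. The case of two dependent factors and no controls is essentially their result, and we do not claim it. Our second result goes further in three respects. First, the dimension is arbitrary, while the unknown directions fill only a curve. Second, the dimension is itself identified. Third, variation in the controls can replace non-Gaussianity, in the spirit of \citet{R03}.

The factor structure is a substantive restriction, and Section~\ref{sec:limits} shows by examples what fails without our conditions. We give no rate for estimating the whole law and make no claim about finite-sample accuracy.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:id} contains the identification results. Sections~\ref{sec:est} and \ref{sec:inf} treat estimation and inference, and Section~\ref{sec:con} concludes. All proofs are in the appendix.

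We use the following conventions. The law of a process means its finite-dimensional distributions. A function on $[0,1]$ is analytic if it is real-analytic on a neighborhood of $[0,1]$. A form is a homogeneous polynomial. A dot denotes differentiation in $t$, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the supremum over $[0,1]$. The Jacobian of a map $P$ is $DP$, and $M^+$ is the Moore--Penrose inverse of a matrix $M$.

\section{Model and Parameters of Interest}\label{sec:model}

The data are i.i.d.\ copies of an outcome $Y$, a dose $T\in[0,1]$ and controls $X$ of any dimension, with
\[
Y=\Gamma(T,X,A).
\]
The unobservable $A$ may be infinite-dimensional. Write $Y(t)=\Gamma(t,X,A)$ and $F(t,u|x)=\mathbb P(Y(t)\le u\mid X=x)$. The following assumption is maintained throughout.

\begin{ass}\label{ass:unc}
Given $X$, the dose $T$ is independent of $A$ and has a positive density on $[0,1]$. The map $t\mapsto F(t,\cdot|x)$ is weakly continuous.
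\end{ass}

Then $F(t,u|x)=\mathbb P(Y\le u\mid T=t,X=x)$, so $F(\cdot,\cdot|x)$ is identified for almost every $x$. Conversely, any process with these conditional marginals reproduces the law of the data if it is drawn independently of $T$ given $X$. We therefore call two models \emph{equivalent} if they have the same conditional marginals at every dose.

Our parameter of interest is the law of $Y(\cdot)$ given $X$. It determines the distribution of each individual effect $Y(t)-Y(s)$. When responses are differentiable, it determines the joint distribution of $Y(t)$ and $\partial_t\Gamma(t,X,A)$. Theorem 2.1 of \citet{SUZ19} recovers the conditional mean of the second variable given the first.

Some restriction is unavoidable. If $U$ is uniform, the conditional quantile process $F^{-1}(t,U|X)$ is always an equivalent model, and its curves never cross. Thus a bound on the dimension of $A$ has no empirical content. We restrict instead the way in which $A$ enters.

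\section{Identification}\label{sec:id}

\subsection{Independent Factors}

In this subsection we fix $X=x$ and suppress it. All objects, including the number of factors, may depend on $x$.

\begin{ass}\label{ass:ind}
$Y(t)=\mu(t)+\sum_{j\ge1}\phi_j(t)A_j+G(t)$, where
\begin{enumerate}
\item $\mu$ is nonrandom and each $\phi_j$ is nonrandom and analytic;
\item the $A_j$ have mean zero and finite variance, and the series converges in $L^2$ for each $t$;
\item $G$ is a centered Gaussian process, possibly zero, and $G,A_1,A_2,\dots$ are mutually independent.
\end{enumerate}
\end{ass}

A random variable \emph{has a Gaussian component} if its law is the convolution of some law with a nondegenerate normal law. We call a representation in Assumption~\ref{ass:ind} \emph{reduced} if the loadings are nonzero and pairwise non-proportional, and each factor is nondegenerate and has no Gaussian component. The sum in a reduced representation may be finite or empty.

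\begin{thm}\label{thm:ind}
Suppose Assumption~\ref{ass:ind} holds, and for each $t$ there is $c_t<\infty$ such that
\begin{equation}\label{eq:subg}
\log\E e^{s(Y(t)-\mu(t))}\le c_ts^2\qquad\text{for all }s\in\R.
\end{equation}
\begin{enumerate}
\item The law of $Y(\cdot)$ has a reduced representation $\mu+Y^\circ+G^\circ$, where $Y^\circ$ denotes the factor series.
\item Consider any reduced representation with the same marginals at uncountably many doses. After relabeling and rescaling, it has the same loadings and factor distributions as $Y^\circ$.
\item Let $v(t)=\Var G^\circ(t)$. The equivalent models that satisfy Assumption~\ref{ass:ind} are, in law, exactly
\[
\mu+Y^\circ+\tilde G,
\]
where $\tilde G$ is any centered Gaussian process that is independent of $Y^\circ$ and has variance function $v$.
\item If each $Y(t)$ is bounded, or more generally if the left side of \eqref{eq:subg} is $o(s^2)$ as $s\to\infty$ for each $t$, then $v\equiv0$. The law of $Y(\cdot)$ is then point identified under Assumption~\ref{ass:ind}.
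\end{enumerate}
\end{thm}

We make four remarks. First, the tail conditions concern only the identified marginals. The loadings need not be linearly independent, and the theorem has no exceptional parameter values.

Second, the source of identification is visible in the moment generating function of $Y(t)$. If that of $A_j$ vanishes at a complex number $\zeta$, then that of $Y(t)$ vanishes at $\zeta/\phi_j(t)$. At one dose we see all these zeros but cannot tell which factor produced which. As the dose changes, the zeros belonging to one factor move in proportion. Their common motion gives the loading, and their positions give the factor distribution.

Third, part 3 identifies all joint cumulants of order three or more, even when $v\not\equiv0$. The identified set for the law of $Y(t)-Y(s)$ consists of the convolutions of the law of $\mu(t)-\mu(s)+Y^\circ(t)-Y^\circ(s)$ with $N(0,\sigma^2)$, where, for $s\neq t$,
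\[
\bigl|\sqrt{v(t)}-\sqrt{v(s)}\bigr|\le\sigma\le\sqrt{v(t)}+\sqrt{v(s)}.
\]

Fourth, by part 2, overlap on any subinterval of doses identifies the law of $Y^\circ$ on all of $[0,1]$.

With finitely many factors, the tail condition can be relaxed.

\begin{thm}\label{thm:heavy}
Consider the class of models in Assumption~\ref{ass:ind} with $G=0$, finitely many non-Gaussian factors having moments of all orders, and nonzero pairwise non-proportional loadings. Within this class the number of factors $k$ is identified, and so are the loadings up to order and scale. For $r\ge2$, the $r$-th cumulants of the factors are identified whenever $\phi_1^r,\dots,\phi_k^r$ are linearly independent, which fails for at most $\binom k2$ values of $r$. If it fails for no $r\ge2$ and each factor law is determined by its moments, then the law of $Y(\cdot)$ is identified.
\end{thm}

For example, the condition on powers always holds when the loadings are distinct monomials. The researcher need not know that they are monomials.

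\subsection{Dependent Factors}

We now allow any dependence among finitely many factors. Let
\begin{equation}\label{eq:dep}
Y(t)=\mu(t,X)+\phi(t)^\top B,\qquad \E[B\mid X]=0,
\end{equation}
where $\phi:[0,1]\to\R^k$ is continuous and $B$ is an arbitrary function of $(X,A)$. We call this a $k$-factor model. Only the laws of the pairs $(Y(t),X)$ are used below. Hence $X$ may be replaced in \eqref{eq:dep} by any function of $X$. If it is replaced by a constant, we say that the controls are suppressed. They then serve only to identify the unconditional marginals, as in \citet{SUZ19}.

Choose bounded weights $w_\ell(X)$ and integers $r_\ell\ge2$ for $\ell=1,\dots,L$, with $w_1=1$ and $r_1=2$. Define
\[
m_\ell(t)=\E\bigl[w_\ell(X)\{Y(t)-\mu(t,X)\}^{r_\ell}\bigr],\qquad
P_\ell(z)=\E\bigl[w_\ell(X)(z^\top B)^{r_\ell}\bigr].
\]
The curve $m=(m_1,\dots,m_L)^\top$ is identified. Each $P_\ell$ is an unknown form of degree $r_\ell$, which we also evaluate at complex arguments, and
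\begin{equation}\label{eq:comp}
m(t)=P(\phi(t)).
\end{equation}
The problem is to recover both $P$ and $\phi$ from their composition.

\begin{ass}\label{ass:dep}
Model \eqref{eq:dep} holds with $\E e^{c|B|}<\infty$ for some $c>0$, and:
\begin{enumerate}
\item $\phi$ never equals zero, and no nonzero form vanishes on $\phi(I)$ for any nondegenerate interval $I\subset[0,1]$.
\item If $z\in\C^k$ and $P(z)=0$, then $z=0$.
\item For every $z$ outside a proper algebraic subset of $\C^k$, the equation $P(z')=P(z)$ with $z'\in\C^k$ implies $z'=\pm z$.
\end{enumerate}
\end{ass}

\begin{thm}\label{thm:dep}
Suppose Assumption~\ref{ass:dep} holds. Every equivalent model of the form \eqref{eq:dep} with at most $k$ factors has exactly $k$ factors and generates the same law of $Y(\cdot)$ given $X$. Consequently, among all models that satisfy Assumption~\ref{ass:dep} for some $k$, both $k$ and this law are point identified.
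\end{thm}

The competing model in the first statement need not satisfy Assumption~\ref{ass:dep}. For estimation we add one more condition.

\begin{ass}\label{ass:minor}
The $k\times k$ minors of $DP(z)$ have no nonconstant common polynomial factor.
\end{ass}

The next result shows that these conditions are generic as soon as $k+1$ moment curves are used.

\begin{prop}\label{prop:gen}
Let $k\ge2$ and $L\ge k+1$.
\begin{enumerate}
\item Assumption~\ref{ass:dep}.1 holds on a dense $G_\delta$ subset of $C^1([0,1],\R^k)$.
\item Assumptions~\ref{ass:dep}.2, \ref{ass:dep}.3 and \ref{ass:minor} hold whenever the coefficient vector of $P$ lies outside a certain proper algebraic set, which is closed and Lebesgue null.
\item The attainable coefficient vectors form a convex set with nonempty interior in each of two cases: (a) the controls are suppressed and the orders are $2,3,\dots,k+2$; (b) all orders equal two, $X$ defines $k+1$ groups of positive probability, and $w_2,\dots,w_{k+1}$ indicate $k$ of these groups.
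\end{enumerate}
\end{prop}

The conditions can also be checked directly. For $k=2$, Assumption~\ref{ass:dep}.1 holds for any non-proportional analytic pair without a common zero. It also holds for $(1,t,e^t)$, and for $(e^{\lambda_1t},\dots,e^{\lambda_kt})$ with rationally independent $\lambda_j$.

If the matrices $\E[w_\ell(X)BB^\top]$ with $r_\ell=2$ span all symmetric matrices, then $P(z)$ determines $zz^\top$ linearly. Assumptions~\ref{ass:dep}.2 and \ref{ass:dep}.3 then hold, as does Assumption~\ref{ass:minor} for $k\ge2$. So the factors may even be conditionally Gaussian when the controls shift their covariance matrix enough.

\subsection{The Role of the Assumptions}\label{sec:limits}

\begin{prop}\label{prop:lim}
Suppress the controls.
\begin{enumerate}
\item The point identification in Theorem~\ref{thm:ind} fails if the marginals are known at only finitely many doses.
\item It also fails if the loadings are only required to be infinitely differentiable.
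\item If $B$ in \eqref{eq:dep} is spherically symmetric, there is an equivalent one-factor model.
\item In \eqref{eq:dep}, let $k\ge2$, let the loadings be linearly independent, and let $B$ have a density that is bounded away from zero on some ball.
\begin{enumerate}
\item If a nonzero form vanishes on $\phi([0,1])$, there is an equivalent model with the same loadings and a different law of $Y(\cdot)$.
\item There is always an equivalent model with $k+1$ factors and a different covariance function.
\end{enumerate}
\end{enumerate}
\end{prop}

Part 1 shows that Theorem~\ref{thm:ind} has no counterpart for a treatment with finitely many values. Part 4(a) is the known obstruction for random coefficients \citep{CFR07,M18}; it applies to $(1,t,t^2)$. Part 4(b) shows that the words ``at most $k$'' in Theorem~\ref{thm:dep} cannot be weakened. By that theorem, the competitor in part 4(b) violates Assumption~\ref{ass:dep}.

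\section{Estimation}\label{sec:est}

\subsection{The Law of the Response Curve}

Fix $K<\infty$ and a connected open set $\Omega\subset\C$ containing $[0,1]$. Let $\|\cdot\|_\Omega$ be the supremum over $\Omega$. Let $\mathcal M$ be the set of laws on $C^1[0,1]$ of processes \eqref{eq:intro} with the following properties. The $A_j$ are independent, centered and bounded by one in absolute value. The functions $\mu$ and $\phi_j$ are holomorphic on $\Omega$ and real on $[0,1]$, and
\begin{equation}\label{eq:l1}
\|\mu\|_\Omega+\sum_{j\ge1}\|\phi_j\|_\Omega\le K.
\end{equation}
Let $W$ be the $1$-Wasserstein distance for the $C^1$ norm. Convergence in $W$ implies convergence of the distributions of individual and marginal effects.

Write $\Pi_x$ for the law of $Y(\cdot)$ given $X=x$, and $\Pi$ for its unconditional law. For $\pi\in\mathcal M$, let $F_\pi(t,u)$ denote its marginal distribution functions. Fix a nondegenerate interval $J\subset[0,1]$ and put
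\[
d(F,F')=\int_J\int_{-K}^K|F(t,u)-F'(t,u)|\,du\,dt .
\]
The estimator has three steps.
\begin{enumerate}
\item Compute any estimator $\hat F(t,u|x)$ of the conditional marginals.
\item For each $i$, let $\hat\Pi_i$ be the first member of a fixed dense sequence in $\mathcal M$ that minimizes $d(F_\pi,\hat F(\cdot,\cdot|X_i))$ to within $1/n$.
\item Set $\hat\Pi=n^{-1}\sum_{i=1}^n\hat\Pi_i$.
\end{enumerate}

\begin{thm}\label{thm:law}
Suppose $\Pi_x\in\mathcal M$ for almost every $x$. Let
\[
e_n=\E\,\frac1n\sum_{i=1}^n d\bigl(\hat F(\cdot,\cdot|X_i),F(\cdot,\cdot|X_i)\bigr).
\]
There are a function $\omega$ with $\omega(0+)=0$ and a sequence $\rho_n\to0$, both depending only on $(\Omega,K,J)$, such that
\[
\E\,W(\hat\Pi,\Pi)\le\omega(e_n+1/n)+\rho_n .
\]
\end{thm}

The bound is uniform over the class. It requires no separation between the loadings, and the dimension of $X$ matters only through $e_n$. Theorem 3.1 of \citet{SUZ19} controls this first-stage error for a localized Lasso over thresholds at which $F$ stays away from zero and one. The remaining thresholds must be handled separately if that estimator is used.

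\subsection{Covariances between Potential Outcomes}

Return to model \eqref{eq:dep}. By Assumption~\ref{ass:dep}.2, the matrix $\E BB^\top$ is nonsingular, and we normalize it to the identity. Then $P_1(z)=z^\top z$ and
\[
C(s,t):=\E\Cov(Y(s),Y(t)\mid X)=\phi(s)^\top\phi(t).
\]
The variance of $Y(t)-Y(s)$ is $C(s,s)-2C(s,t)+C(t,t)$ plus the variance of the identified variable $\mu(t,X)-\mu(s,X)$.

Let $\Theta_j$ be the set of pairs $(Q,\psi)$ of the following kind. The first entry is an $L$-tuple of real forms in $j$ variables, of degrees $r_\ell$, with $Q_1(z)=z^\top z$ and coefficients bounded by $K$. The second is a curve $\psi:[0,1]\to\R^j$ whose supremum norm and Lipschitz constant are at most $K$.

Given an estimator $\hat m$ and a tolerance $\eps_n$, let $\hat k$ be the smallest $j\geq1$ for which
\[
\min_{(Q,\psi)\in\Theta_j}\|Q\circ\psi-\hat m\|_\infty\le\eps_n ,
\]
or one if there is no such $j$. Let $(\hat P,\hat\phi)$ be a measurable minimizer for $j=\hat k$, and set $\hat C(s,t)=\hat\phi(s)^\top\hat\phi(t)$.

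\begin{ass}\label{ass:rate}
The true pair $(P,\phi)$ lies in $\Theta_k$, and $\|\hat m-m\|_\infty=O_p(\delta_n)$. Moreover, $\eps_n\to0$ and $\delta_n/\eps_n\to0$.
\end{ass}

Call a dose \emph{regular} if $DP(\phi(t))$ has rank $k$. By Assumptions~\ref{ass:dep}.1 and \ref{ass:minor}, the regular doses form an open dense subset of $[0,1]$.

\begin{thm}\label{thm:rate}
Suppose Assumptions~\ref{ass:dep}--\ref{ass:rate} hold. Then $\mathbb P(\hat k=k)\to1$. If $J$ is a finite union of nondegenerate compact intervals of regular doses, then
\[
\sup_{s,t\in J}|\hat C(s,t)-C(s,t)|=O_p(\delta_n).
\]
\end{thm}

Thus the covariance of two outcomes that are never seen together is estimated at the same rate as the moments of one outcome. The constant depends on the true model and may be large near the exceptional set of Proposition~\ref{prop:gen}.

\section{Inference}\label{sec:inf}

When $\phi$ is differentiable, the variance of the marginal effect that the controls leave unexplained is $V(t)=|\dot\phi(t)|^2$. At a regular dose, \eqref{eq:comp} gives $\dot\phi(t)=DP(\phi(t))^+\dot m(t)$. Given an estimator $\hat b(t)$ of the slope $\dot m(t)$, we therefore set
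\[
\hat V(t)=\bigl|D\hat P(\hat\phi(t))^+\,\hat b(t)\bigr|^2 .
\]

\begin{thm}\label{thm:clt}
Suppose Assumptions~\ref{ass:dep}--\ref{ass:rate} hold, $t$ is regular, and $\phi$ is differentiable at $t$. Suppose $a_n(\hat b(t)-\dot m(t))\rightsquigarrow N(0,\Sigma)$, where $a_n\to\infty$ and $a_n\delta_n\to0$. Then
\[
a_n(\hat V(t)-V(t))\rightsquigarrow N(0,\lambda^\top\Sigma\lambda),\qquad
\lambda^\top=2\dot\phi(t)^\top DP(\phi(t))^+ ,
\]
and the plug-in estimator of $\lambda$ is consistent.
\end{thm}

The limit is the same as if $k$, $P$ and $\phi(t)$ were known. If $\lambda^\top\Sigma\lambda>0$ and $\Sigma$ is estimated consistently, the usual Wald interval is asymptotically valid at each fixed model.

With the controls suppressed, $m(t)$ is a polynomial in the moments $\E Y(t)^r$. Each of these is an average potential outcome for the transformed outcome $Y^r$. The second and third stages of \citet{SUZ19} estimate such curves and their slopes, provided that their conditions hold for each $Y^r$. For an undersmoothing bandwidth $h$ that is polynomial in $n$, the usual kernel rates are $\delta_n=\{\log n/(nh)\}^{1/2}$ and $a_n=(nh^3)^{1/2}$. These satisfy $a_n\delta_n\to0$.

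\section{Conclusion}\label{sec:con}

A continuous treatment supplies a whole family of marginal distributions, and the way this family changes with the dose is informative about individuals. With independent factors and analytic loadings, it determines the joint law of bounded potential outcomes, however many factors there are. With finitely many dependent factors it does so generically, among models with no more factors. Two questions remain open: the best rate for estimating the whole law, and identification when the factor structure holds only after an unknown transformation of the outcome.

\appendix
\section{Proofs}

\subsection{Independent Factors}

\begin{proof}[Proof of Theorem~\ref{thm:ind}]
\emph{Step 1: reduction.} Discard zero loadings and group the rest into classes of proportional functions. A class with representative $\psi_c$ contributes $\psi_c(t)S_c$. The series defining $S_c$ converges in $L^2$, as one sees at a dose where $\psi_c\ne0$. The $S_c$ are independent and centered.

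Let $\chi_c$ be the characteristic function of $S_c$. Let $\sigma_c^2$ be the supremum of those $\sigma^2\ge0$ for which $\chi_c(u)e^{\sigma^2u^2/2}$ is a characteristic function. It is at most $\Var S_c$, and it is attained by L\'evy's continuity theorem. Hence $S_c$ has the law of $S_c^\circ+\sigma_cN_c$, where $N_c$ is an independent standard normal variable and $S_c^\circ$ is centered and has no Gaussian component.

Make this replacement independently for each $c$. Add the Gaussian process $\sum_c\psi_c\sigma_cN_c$ to $G$, and discard the classes with $S_c^\circ=0$. All series converge in $L^2$, since their variances are dominated by the original ones. This proves part 1.

\emph{Step 2: zeros.} Let $U$ be an uncountable set of doses, and take a reduced representation satisfying \eqref{eq:subg} on $U$. Write
\[
M_j(z)=\E e^{zA_j},\qquad \Phi_t(z)=\E e^{z(Y(t)-\mu(t))}.
\]
If $Z$ and $Z'$ are independent and centered, Jensen's inequality gives $\E e^{sZ}\le\E e^{s(Z+Z')}$ for real $s$. So, for $t\in U$, every subseries of $\sum_j\phi_j(t)A_j$ has an entire moment generating function bounded in modulus by $e^{c_t|z|^2}$. Choosing $t\in U$ with $\phi_j(t)\ne0$ shows that $M_j$ is entire of order at most two.

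For $t\in U$ and every $N$,
\[
\Phi_t(z)=e^{z^2\Var G(t)/2}\,R_N(z)\prod_{j\le N}M_j(\phi_j(t)z),
\]
where $R_N$ is the moment generating function of the tail of the series. The $R_N$ are locally uniformly bounded and tend to one on the imaginary axis. By Vitali's theorem they tend to one locally uniformly on $\C$. Writing $\operatorname{ord}_w$ for the order of vanishing at $w$, we obtain
\begin{equation}\label{eq:ord}
\operatorname{ord}_w\Phi_t=\sum_j\operatorname{ord}_w M_j(\phi_j(t)\,\cdot\,)\qquad\text{for all }w\in\C.
\end{equation}

We also need the following fact.

\begin{quote}
($*$) Suppose two centered variables without Gaussian components have entire moment generating functions of order at most two, with the same zeros and multiplicities. Then they have the same law.
\end{quote}

Indeed, by Hadamard's factorization theorem the ratio of the two functions is the exponential of a polynomial of degree at most two. Both functions have value one and derivative zero at the origin. So the ratio is $e^{cz^2}$, where $2c$ is the difference of the variances. If $c\ne0$, one of the variables has a Gaussian component. This proves ($*$). Comparing $A_j$ with the constant zero shows that every $M_j$ has at least one zero.

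\emph{Step 3: a dose without ties.} Take a second reduced representation, marked by tildes, with the same marginals on $U$. Step 2 applies to both. Let $\mathcal G$ be the set of all functions
\[
\phi_j/\zeta\ \text{ with }M_j(\zeta)=0,\qquad \tilde\phi_l/\tilde\zeta\ \text{ with }\tilde M_l(\tilde\zeta)=0.
\]
This is a countable set of nonzero complex-valued analytic functions. Each has finitely many zeros in $[0,1]$, and two distinct ones agree at finitely many doses. Hence there is $t_0\in U$ at which the members of $\mathcal G$ take distinct nonzero values. In particular, no loading vanishes at $t_0$.

Fix $g\in\mathcal G$ and put $w=1/g(t_0)$. The $j$-th term of \eqref{eq:ord} at $t_0$ is positive exactly when $\phi_j(t_0)/\zeta=g(t_0)$ for some zero $\zeta$ of $M_j$. By the choice of $t_0$, this means that $\phi_j/\zeta=g$ as functions. The loadings are non-proportional, so at most one pair $(j,\zeta)$ qualifies. Thus $\operatorname{ord}_w\Phi_{t_0}$ equals $\operatorname{ord}_\zeta M_j$ if such a pair exists, and zero otherwise. The same description holds for the second representation, with the same $\Phi_{t_0}$.

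Every $M_j$ and every $\tilde M_l$ has a zero. Therefore each loading of either representation is proportional to exactly one loading of the other, and the constant is real because the loadings are real. Relabel and rescale so that $\tilde\phi_j=\phi_j$; this leaves $\mathcal G$ unchanged. The preceding paragraph now shows that $M_j$ and $\tilde M_j$ have the same zeros with the same multiplicities. By ($*$), $A_j$ and $\tilde A_j$ have the same law. This proves part 2.

\emph{Step 4.} Any equivalent model satisfying Assumption~\ref{ass:ind} has mean $\mu$ and a reduced representation. By part 2 its factor series has the law of $Y^\circ$. Its Gaussian part then has variance $\Var Y(t)-\Var Y^\circ(t)=v(t)$. Conversely, every process in part 3 satisfies Assumption~\ref{ass:ind} and has the required marginals. This proves part 3. By Jensen's inequality, the left side of \eqref{eq:subg} is at least $v(t)s^2/2$, which gives part 4.
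\end{proof}

The next lemma is a standard Wronskian argument; see \citet{Re03} for polynomials.

\begin{lem}\label{lem:pow}
If $g_1,\dots,g_N$ are nonzero, pairwise non-proportional analytic functions, then $g_1^r,\dots,g_N^r$ are linearly independent for all but at most $\binom N2$ positive integers $r$.
\end{lem}

\begin{proof}
No function $\dot g_ig_j-g_i\dot g_j$ with $i\ne j$ vanishes identically. So there is $t_0$ at which all $g_i$ are nonzero and the numbers $\lambda_i=\dot g_i(t_0)/g_i(t_0)$ are distinct. The $a$-th derivative of $g_i^r$ at $t_0$, divided by $g_i(t_0)^r$, is a polynomial in $r$ of degree at most $a$. Its coefficient on $r^a$ is $\lambda_i^a$. The Wronskian at $t_0$, divided by $\prod_ig_i(t_0)^r$, is thus a polynomial in $r$ of degree $\binom N2$. Its leading coefficient is the Vandermonde determinant of the $\lambda_i$, which is nonzero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
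A non-Gaussian variable with all moments has infinitely many nonzero cumulants. Otherwise its moment series would be the Taylor series of the exponential of a polynomial, and that entire function would be its moment generating function. By the theorem of \citet{M39}, the polynomial would then have degree at most two.

Take two equivalent models in the class, and rescale so that proportional loadings are equal. Let $g_1,\dots,g_N$ list the distinct loadings of both. Let $\kappa_{ri}$ and $\tilde\kappa_{ri}$ be the $r$-th cumulants of the factors attached to $g_i$, set to zero if $g_i$ is absent from the model. Equality of the marginals gives
\[
\sum_{i=1}^N(\kappa_{ri}-\tilde\kappa_{ri})\,g_i^r\equiv0\qquad\text{for all }r\ge2.
\]
By Lemma~\ref{lem:pow}, $\kappa_{ri}=\tilde\kappa_{ri}$ for all large $r$. Hence every $g_i$ occurs in both models, and $N=k$. The remaining claims follow from the display and the lemma.
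\end{proof}

\subsection{Dependent Factors}

We use three standard algebraic facts. A strict inclusion of prime ideals in a polynomial ring strictly lowers the dimension of the quotient. A rational function that is integral over a polynomial ring is a polynomial. Finally, if a polynomial on $\C^k$ is constant on the fibers of a polynomial map $P$ restricted to a nonempty Zariski open set, then it is a rational function of $P$ \citep[AG.18.2]{B91}.

\begin{lem}\label{lem:rigid}
Suppose Assumptions~\ref{ass:dep}.1--\ref{ass:dep}.3 hold. Let $Q$ be an $L$-tuple of real forms of degrees $r_\ell$ in $j\le k$ variables. Let $\psi:[0,1]\to\R^j$ be continuous with $Q\circ\psi=P\circ\phi$. Then $j=k$, and there is an invertible real matrix $H$ with $\phi=H\psi$ and $Q=P\circ H$.
\end{lem}

\begin{proof}
\emph{Step 1: $P$ and $Q$ satisfy the same relations.} Write $y$ for the variables of $Q$. Grade $\mathcal S=\R[u_1,\dots,u_L]$ by $\deg u_\ell=r_\ell$. Let $I_P$ and $I_Q$ be the kernels of the substitutions $u=P(z)$ and $u=Q(y)$. Both are homogeneous prime ideals. If $h\in I_Q$ is homogeneous, the form $h\circ P$ vanishes on $\phi([0,1])$, and so it is zero by Assumption~\ref{ass:dep}.1. Thus $I_Q\subset I_P$.

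By Assumption~\ref{ass:dep}.2 and the Nullstellensatz, the ideal generated by $P_1,\dots,P_L$ in $\C[z]$ contains all monomials of some degree $N$. Taking real parts gives the same conclusion in $\R[z]$. By induction on the degree, the monomials of degree below $N$ generate $\R[z]$ as a module over $\R[P]$. Hence $\R[z]$ is integral over $\R[P]$, and $\dim\mathcal S/I_P=k$.

On the other hand, $\mathcal S/I_Q$ embeds in $\R[y]$, so its dimension is at most $j\le k$. Therefore $j=k$ and $I_Q=I_P$. The assignment $P_\ell\mapsto Q_\ell$ thus extends to an isomorphism $\iota:\R(P)\to\R(Q)$ of fields over $\R$.

\emph{Step 2: $\iota$ maps quadratic monomials to quadratic forms.} By Assumption~\ref{ass:dep}.3, each $z_az_b$ is a rational function of $P$. With a common denominator,
\begin{equation}\label{eq:rat}
z_az_b\,f(P(z))=f_{ab}(P(z)),\qquad f\circ P\ne0 .
\end{equation}
Take real or imaginary parts, and then a homogeneous component. We may thereby assume that $f$ and $f_{ab}$ are real and homogeneous, with $\deg f_{ab}=\deg f+2$. Put
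\[
q_{ab}=\iota(z_az_b)=f_{ab}(Q)/f(Q).
\]
Since $z_az_b$ is integral over $\R[P]$, the rational function $q_{ab}$ is integral over $\R[Q]\subset\R[y]$. It is therefore a polynomial, and it is homogeneous of degree two.

\emph{Step 3: factorization.} We claim that $q_{ab}=\epsilon h_ah_b$ for real linear forms $h_a$ and a common sign $\epsilon$. This is clear if $k=1$. If $k\ge2$, then $q_{12}^2=q_{11}q_{22}$, and $q_{12}$ is not proportional to $q_{11}$ because $\iota$ is injective. If $q_{11}$ were squarefree, it would divide $q_{12}$, a contradiction. So $q_{11}=\epsilon h_1^2$. From $q_{1a}^2=q_{11}q_{aa}$ we see that $h_1$ divides $q_{1a}$, say $q_{1a}=\epsilon h_1h_a$. Then $q_{ab}=q_{1a}q_{1b}/q_{11}=\epsilon h_ah_b$, as claimed.

Let $H$ be the matrix with rows $h_a$. At every dose with $f(P(\phi(t)))\ne0$, equation \eqref{eq:rat} and the definition of $q_{ab}$ give
\[
\phi(t)\phi(t)^\top=\epsilon\,H\psi(t)\,\{H\psi(t)\}^\top .
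\]
Such doses are dense by Assumption~\ref{ass:dep}.1, so the identity holds everywhere by continuity. Hence $\epsilon=1$ and $\phi(t)=\pm H\psi(t)$. The sign is constant because $\phi$ never vanishes, and we absorb it in $H$. The values of $\phi$ span $\R^k$, so $H$ is invertible. Finally, the forms $Q_\ell\circ H^{-1}-P_\ell$ vanish on $\phi([0,1])$ and are therefore zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
Let $\tilde Y(t)=\tilde\mu(t,X)+\psi(t)^\top\tilde B$ be equivalent, with at most $k$ factors. Taking conditional means gives $\tilde\mu=\mu$. After removing redundant factors, we may assume that the components of $\psi$ are linearly independent. Then $\tilde B$ is a linear function of finitely many variables $\tilde Y(t_i)-\mu(t_i,X)$, so it has moments of all orders.

Let $Q$ be its tuple of moment forms. Then $Q\circ\psi=m=P\circ\phi$. By Lemma~\ref{lem:rigid} there are exactly $k$ factors, and $\psi(t)^\top\tilde B=\phi(t)^\top B^*$ with $B^*=(H^{-1})^\top\tilde B$.

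For almost every $x$ and every $r$, the forms $\E[(z^\top B)^r|X=x]$ and $\E[(z^\top B^*)^r|X=x]$ agree on $\phi([0,1])$. They are equal by Assumption~\ref{ass:dep}.1. So $B$ and $B^*$ have the same conditional moments. The conditional law of $B$ has an exponential moment and is determined by its moments. This proves the first statement. For the second, apply the first with the model that has more factors in the role of the true model.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
\emph{Part 1.} Fix a degree and a nondegenerate interval with rational endpoints. Let $N$ be the number of monomials of that degree. Consider the curves $\phi$ for which these monomials in $\phi(t)$ are linearly independent on the interval.

This set is open, because it is defined by a nonzero Gram determinant. It is also dense. Indeed, the determinant of the monomials evaluated at $N$ points of $\R^k$ is a nonzero polynomial in the points, and we can perturb $\phi$ slightly at $N$ doses. The curves that avoid zero form an open set as well. That set is dense because, for $k\ge2$, the image of a $C^1$ curve is null, so almost every translate avoids zero. Baire's theorem completes the argument.

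\emph{Part 2.} Let $\mathcal V$ be the complex vector space of tuples $P$, and let $\nu$ be its dimension. We count dimensions three times.

The set $\{(P,[z])\in\mathcal V\times\mathbb{CP}^{k-1}:P(z)=0\}$ has dimension $\nu+k-1-L<\nu$. Its projection lies in a proper algebraic subset of $\mathcal V$. Outside that subset, Assumption~\ref{ass:dep}.2 holds.

If $z$ and $z'$ are linearly independent, each equation $P_\ell(z)=P_\ell(z')$ is a nontrivial linear condition on $P_\ell$. So the set of such triples $(P,z,z')$ with $P(z)=P(z')$ has dimension $\nu+2k-L<\nu+k$. Its projection on $(P,z)$ lies in the zero set of a nonzero polynomial $h$. Discard the proper algebraic set of those $P$ for which $h(P,\cdot)P_1\equiv0$. If $h(P,z)P_1(z)\ne0$ and $P(z')=P(z)$, then $z'=cz$, and $P_1(z')=P_1(z)$ forces $c^2=1$. This is Assumption~\ref{ass:dep}.3.

For $z\ne0$, the linear map $P\mapsto DP(z)$ is onto the $L\times k$ matrices. To see this, move $z$ to the first coordinate vector and use the monomials $z_1^{r_\ell-1}z_a$. The matrices of rank below $k$ have codimension $L-k+1\ge2$. Hence $\{(P,z):z\ne0,\ \operatorname{rank}DP(z)<k\}$ has dimension at most $\nu+k-2$. Outside a proper algebraic set of $P$, its fiber has dimension at most $k-2$. A nonconstant common factor of the minors would give a fiber of dimension at least $k-1$. This proves Assumption~\ref{ass:minor}.

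A proper complex algebraic subset of $\mathcal V$ meets the real tuples in a proper real algebraic subset, so part 2 follows.

\emph{Part 3.} Convexity follows by mixing distributions. In case (b), $P$ is an invertible linear function of the $k+1$ group covariance matrices, which are arbitrary.

In case (a), suppose the attainable set lies in a hyperplane. Then $\E g(B)$ is constant over centered finitely supported laws, for some nonzero polynomial $g$ with no terms of degree below two. Taking $B=0$ shows that the constant is zero. Now let $B$ equal $b$ and $-\eps b$ with probabilities proportional to $\eps$ and $1$. This gives $g(b)=-g(-\eps b)/\eps$, which tends to zero with $\eps$. So $g=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lim}]
\emph{Part 1.} Let $A_1,A_2,\dots$ be i.i.d., bounded, centered and nondegenerate. Given distinct doses $t_1,\dots,t_N$ with $N\ge2$, let $\ell_1,\dots,\ell_N$ be their Lagrange interpolation polynomials. The processes $Y(t)=A_1$ and $\tilde Y(t)=\sum_i\ell_i(t)A_i$ have the same marginals at these doses. Their values there are identical in the first model and independent in the second.

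\emph{Part 2.} Let $g(t)=\exp\{-(t-1/2)^{-2}\}$ with $g(1/2)=0$, and let $Y=(1+g)A_1+(1-g)A_2$. Replacing $g(t)$ by $g(t)\operatorname{sign}(t-1/2)$ preserves smoothness and all marginals. It changes the covariance $2\Var(A_1)\{1+g(s)g(t)\}$ for $s<1/2<t$.

\emph{Part 3.} The variables $\phi(t)^\top B$ and $|\phi(t)|B_1$ have the same law.

\emph{Part 4(a).} Let $h$ be a real form that vanishes on $\phi([0,1])$. Its degree is at least two. Let $\chi\ne0$ be smooth and supported in the ball. Add $\eps h(\partial)\chi$ to the density of $B$. For small $\eps$, the result is a different density with mean zero. The Fourier transform of the perturbation is a multiple of $h(\xi)\hat\chi(\xi)$, which vanishes on every line $\R\phi(t)$. So the marginals are unchanged. The law of $Y(\cdot)$ changes because the loadings are linearly independent.

\emph{Part 4(b).} Write the law of $B$ as a mixture that gives weight $\eps>0$ to the law of $b+U$, where $U$ is uniform on a ball centered at zero. On that component, replace $\phi(t)^\top(b+U)$ by $\phi(t)^\top b+|\phi(t)|U_1$. This gives an equivalent model with centered factors and loadings $(\phi,|\phi|)$. Its covariance function exceeds the original one by
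\[
\eps\,\E U_1^2\,\{|\phi(s)||\phi(t)|-\phi(s)^\top\phi(t)\},
\]
which is positive for some $s$ and $t$.
\end{proof}

\subsection{Estimation and Inference}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
By \eqref{eq:l1} and Montel's theorem, all paths lie in a fixed compact set $\mathcal K\subset C^1[0,1]$. Let $\Delta$ be its diameter.

We first show that $\mathcal M$ is compact. Order the loadings by decreasing norm, so that $\|\phi_j\|_\Omega\le K/j$. The Sobolev space $H^2[0,1]$ embeds in $C^1[0,1]$. Orthogonality of the factors and Cauchy's estimates therefore give
\[
\E\Bigl\|\sum_{j>N}\phi_jA_j\Bigr\|_{C^1}^2\le c\sum_{j>N}\|\phi_j\|_{H^2}^2\le c'K^2/N,
\]
with constants depending only on $\Omega$.

Given a sequence in $\mathcal M$, extract a subsequence along which $\mu$ and every $\phi_j$ converge locally uniformly and every factor law converges weakly. The limit satisfies \eqref{eq:l1} by Fatou's lemma. The laws of the truncated series converge, and the display controls the remainder uniformly. So the subsequence converges in $W$ to a member of $\mathcal M$.

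Next, $d(F_\pi,F_{\pi'})\le W(\pi,\pi')$. If $d(F_\pi,F_{\pi'})=0$, the marginals agree at almost every dose in $J$. The analytic means then agree everywhere. Both processes are bounded, so their reduced representations have no Gaussian part, and $\pi=\pi'$ by part 2 of Theorem~\ref{thm:ind}. By compactness, for each $\eps>0$ there is $\eta(\eps)>0$ such that $d(F_\pi,F_{\pi'})<\eta(\eps)$ implies $W(\pi,\pi')\le\eps$. Thus
\[
W(\pi,\pi')\le\eps+\Delta\,d(F_\pi,F_{\pi'})/\eta(\eps)\qquad\text{on }\mathcal M\times\mathcal M .
\]

By construction,
\[
d(F_{\hat\Pi_i},F_{\Pi_{X_i}})\le2d\bigl(\hat F(\cdot,\cdot|X_i),F(\cdot,\cdot|X_i)\bigr)+1/n.
\]
Put $\bar\Pi=n^{-1}\sum_i\Pi_{X_i}$. Convexity of $W$ gives $\E W(\hat\Pi,\bar\Pi)\le\omega(e_n+1/n)$, where $\omega(e)=\inf_{\eps>0}\{\eps+2\Delta e/\eta(\eps)\}$.

Finally, partition $\mathcal K$ into $N(\eps)$ Borel sets of diameter at most $\eps$. The $\bar\Pi$-probability of each set is an average of $n$ i.i.d.\ variables in $[0,1]$, whose mean is its $\Pi$-probability. Hence
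\[
\E W(\bar\Pi,\Pi)\le\rho_n:=\inf_{\eps>0}\{\eps+\Delta N(\eps)/\sqrt n\}\to0 .\qedhere
\]
\end{proof}

For an orthogonal matrix $O$, call $(Q(O^\top\cdot),O\psi)$ a rotation of $(Q,\psi)$. Rotations leave $Q\circ\psi$ unchanged, and they do not affect $\hat C$ or $\hat V$. Let $\|Q\|$ be the Euclidean norm of the coefficients.

\begin{lem}\label{lem:stable}
Suppose Assumptions~\ref{ass:dep} and \ref{ass:minor} hold, and let $J$ be as in Theorem~\ref{thm:rate}. There is $c<\infty$ such that every member of $\Theta_k$ has a rotation $(Q,\psi)$ with
\[
\|Q-P\|+\sup_{t\in J}|\psi(t)-\phi(t)|\le c\,\|Q\circ\psi-m\|_\infty .
\]
\end{lem}

\begin{proof}
Choose a rotation that minimizes $\int_J|\psi-\phi|^2$. Its first-order condition says that $\int_J\psi\phi^\top$ is symmetric. If the lemma fails, there are such rotated pairs $(Q_n,\psi_n)$ for which the left side, denoted by $\tau_n$, exceeds $n\|Q_n\circ\psi_n-m\|_\infty$. The $\tau_n$ are bounded, so $\|Q_n\circ\psi_n-m\|_\infty\to0$.

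By the Arzel\`a--Ascoli theorem, we may assume that $(Q_n,\psi_n)$ converges to a pair $(Q,\psi)$ with $Q\circ\psi=m$. Lemma~\ref{lem:rigid} gives $\phi=H\psi$ and $Q=P\circ H$. The matrix $H$ is orthogonal because $Q_1(z)=P_1(z)=z^\top z$. Minimality passes to the limit, so
\[
\int_J|\psi-\phi|^2\le\int_J|H\psi-\phi|^2=0 .
\]
Since $\phi(J)$ spans $\R^k$, $H$ is the identity. Thus $\tau_n\to0$.

A Taylor expansion gives, uniformly on $J$,
\[
(Q_n-P)(\phi)+DP(\phi)(\psi_n-\phi)=o(\tau_n).
\]
Along a subsequence, $(Q_n-P)/\tau_n$ converges to a tuple of forms $R$, with $R_1=0$. The matrices $DP(\phi(t))^+$ are bounded on $J$. So $(\psi_n-\phi)/\tau_n$ converges uniformly on $J$ to a function $\eta$, and
\begin{equation}\label{eq:lin}
R(\phi)+DP(\phi)\eta=0\ \text{ on }J,\qquad \|R\|+\sup_J|\eta|=1 .
\end{equation}

Every $(k+1)\times(k+1)$ minor of the matrix $[DP(z),R(z)]$ is a form. It vanishes on $\phi(J)$ by \eqref{eq:lin}, and hence identically. Since $DP$ has rank $k$ over $\R(z)$, there is a unique vector $g$ of rational functions with $R=DP\,g$. By uniqueness, $g$ is homogeneous of degree one.

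By Cramer's rule, the product of $g$ with any $k\times k$ minor of $DP$ is polynomial. So the reduced denominator of each component of $g$ divides all these minors, and it is constant by Assumption~\ref{ass:minor}. Hence $g(z)=Sz$ for a matrix $S$. The identity $0=R_1(z)=2z^\top Sz$ shows that $S$ is skew-symmetric.

Now \eqref{eq:lin} gives $\eta=-S\phi$ on $J$. Let $\Lambda=\int_J\phi\phi^\top$, which is positive definite. By the first-order condition, $\int_J\eta\phi^\top=-S\Lambda$ is symmetric. Thus $S\Lambda+\Lambda S=0$, and diagonalizing $\Lambda$ shows that $S=0$. Then $R=0$ and $\eta=0$, which contradicts \eqref{eq:lin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For $j<k$, compactness of $\Theta_j$ and Lemma~\ref{lem:rigid} give $\min_{\Theta_j}\|Q\circ\psi-m\|_\infty>0$. For $j=k$, the minimized criterion is at most $\|\hat m-m\|_\infty=o_p(\eps_n)$. Hence $\hat k=k$ with probability tending to one. On that event,
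\[
\|\hat P\circ\hat\phi-m\|_\infty\le2\|\hat m-m\|_\infty .
\]
By Lemma~\ref{lem:stable}, after a rotation,
\begin{equation}\label{eq:nuis}
\|\hat P-P\|+\sup_J|\hat\phi-\phi|=O_p(\delta_n).
\end{equation}
The bound for $\hat C$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Apply \eqref{eq:nuis} on an interval of regular doses containing $t$. The Moore--Penrose inverse is smooth at matrices of full column rank. So, after the rotation,
\[
D\hat P(\hat\phi(t))^+\hat b(t)=\dot\phi(t)+DP(\phi(t))^+\{\hat b(t)-\dot m(t)\}+O_p(\delta_n).
\]
Taking squared norms gives
\[
\hat V(t)-V(t)=\lambda^\top\{\hat b(t)-\dot m(t)\}+O_p(\delta_n+a_n^{-2}).
\]
The limit follows from Slutsky's lemma. The plug-in estimator of $\lambda$ is invariant under rotations, so the same expansion shows that it is consistent.
\end{proof}

\end{document}
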